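\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym,times}

\title{Limits of Half-Edges for Maximum ATSP\\ with Weights Zero and One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1.~}}{\hfill$\Box$\par\medskip}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\df}[1]{{\bf\em #1}}

\begin{document}
\maketitle

\begin{abstract}
Paluch's $3/4$-approximation for the maximum asymmetric TSP with weights zero and one compares its tour with two upper bounds. One comes from a maximum matching, the other from a cycle cover with {\em half-edges}, which is a perfect matching in a graph with gadgets. We show that better gadgets cannot raise the ratio provable from such bounds above $8/9$. The gadgets may be arbitrary unweighted graphs, designed with full knowledge of the instance. We assume that the two halves of an edge have equal weight, and that all but $o(n^2)$ edges are handled by gadgets serving $o(n)$ edges each. For the minimum asymmetric TSP with weights one and two the corresponding limit is $10/9$. If the halves may have unequal weights, we prove the weaker limits $22/23$ and $24/23$ for gadgets serving a bounded number of edges.
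\end{abstract}

\section{Introduction}

An instance of Max (0,1)-ATSP is a complete directed graph $G$ on $n$ vertices, without loops, in which every edge $e$ has weight $w(e)\in\{0,1\}$. The goal is a tour of the largest possible weight, which we denote by $\OPT$. Giving each edge the cost $2-w(e)$ produces an instance of Min (1,2)-ATSP with optimum $2n-\OPT$.

Vishwanathan \cite{Vish} was the first to beat the ratio $1/2$ for Max (0,1)-ATSP. Bl\"aser \cite{B34} reached $3/4$, and hence $5/4$ for Min (1,2)-ATSP, by linear programming. Paluch \cite{Pal} obtained the same ratios from two matching computations. The first gives a maximum weight matching $M_{max}$ of $G$. The second gives a cycle cover $C_{max}$ that may use halves of edges, and in which gadgets forbid certain $2$-cycles determined by $M_{max}$. For even $n$ both $2w(M_{max})$ and $w(C_{max})$ are upper bounds on $\OPT$, and her tour weighs at least $3/4$ of the smaller one.

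Half-edges are due to Paluch, Elbassioni and van Zuylen \cite{PEZ}. Later algorithms for maximum TSP \cite{DMPR,Pal20} use more elaborate gadgets, placed according to solutions computed earlier. One may therefore hope to improve on $3/4$ step by step, with gadgets for triangles, then for $4$-cycles, and so on. We ask where this process must stop.

The lower bounds we know of leave a wide range. Karpinski and Schmied \cite{KS} proved that it is NP-hard to beat $205/206$ for Max (0,1)-ATSP and $207/206$ for Min (1,2)-ATSP. Mnich and M\"omke \cite{MM} showed that one particular relaxation of Min (1,2)-ATSP, the subtour LP, has gap at least $6/5$. Exponential lower bounds are known for approximate linear and semidefinite formulations of metric TSP \cite{BI}. They do not cover half-edges, because the gadgets depend on the instance and because the perfect matching polytope itself has no small linear formulation \cite{Rot}.

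\medskip
{\bf Our approach and results.}
We define {\em half-edge relaxations} in Section \ref{sec:rel}. The edges of $G$ are divided into groups, and every edge is split into two halves of equal weight. Each group gets a gadget that decides which sets of its halves may be used, and every tour must remain feasible. The relaxation is {\em $\varepsilon$-local} if at most $\varepsilon n^2$ edges lie in groups of more than $\varepsilon n$ edges. In \cite{Pal} and \cite{PEZ} every group has at most two edges. We place no limit on the number of vertices of a gadget or on the time needed to find it.

\begin{theorem}\label{main}
For every $n$ divisible by $18$ there is an instance of Max (0,1)-ATSP on $n$ vertices with $\OPT=8n/9$ and $2w(M_{max})=n$ such that, for every $\varepsilon>0$, each of its $\varepsilon$-local half-edge relaxations has value at least $n-22(\sqrt{\varepsilon}\,n+1)$.
\end{theorem}

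\begin{corollary}\label{cor}
Suppose that an algorithm solves any number of adaptively chosen $o(1)$-local half-edge relaxations, and always returns a tour of weight at least $\alpha$ times the minimum of their values and $2w(M_{max})$. Then $\alpha\le 8/9$. For Min (1,2)-ATSP the corresponding lower bounds cannot certify a ratio below $10/9$.
\end{corollary}

The instance consists of disjoint triangles and two nearly complete bipartite graphs. The subtour LP is exact on it, so here linear programming is strictly stronger than half-edges. The proof does not examine the gadgets. It takes three tours, which every relaxation must admit, and deduces from the Tutte--Berge formula that a much heavier solution is admitted too.

Our instance can be defeated by dividing the weight of an edge unequally between its halves. We call such relaxations {\em skewed} and prove a weaker limit for them.

\begin{theorem}\label{skew}
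For every constant $g$ there are arbitrarily large instances of Max (0,1)-ATSP with $\OPT\le 0.9562\,n$ and $2w(M_{max})\ge 0.9998\,n$ on which every skewed relaxation with groups of at most $g$ edges has value at least $0.9998\,n$. Hence these bounds certify neither the ratio $22/23$ for Max (0,1)-ATSP nor $24/23$ for Min (1,2)-ATSP.
\end{theorem}

Neither theorem needs a complexity assumption. Both limit the guarantees that can be derived from these relaxations, and they do not apply to algorithms analyzed by other means. We leave open where between $3/4$ and $8/9$ the exact limit of local half-edge relaxations lies.

\section{Half-edge relaxations}\label{sec:rel}

Edges of $G$ of weight one are called \df{1-edges}.

\begin{definition}\label{def}
A \df{half-edge relaxation} of $(G,w)$ consists of a partition of the edges of $G$ into \df{groups} and of an undirected multigraph $H$ made of the following parts:
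\begin{itemize}
\item[(i)] two \df{terminals} $v_{in},v_{out}$ for every vertex $v$ of $G$;
\item[(ii)] for every group, a graph on new vertices, called its \df{gadget}, whose edges have weight zero;
\item[(iii)] for every edge $e=(u,v)$, two \df{halves} of weight $w(e)/2$, which join $u_{out}$ and $v_{in}$, respectively, to vertices of the gadget of the group of $e$.
\end{itemize}
A gadget \df{accepts} a set $F$ of edges of $G$ if the halves of the edges of $F$ in its group end in distinct vertices of the gadget, and the rest of the gadget has a perfect matching. We require that every gadget accepts every tour. The \df{value} of the relaxation is the maximum weight of a perfect matching of $H$.

In a \df{skewed} relaxation the halves of $e$ may have any real weights with sum $w(e)$.
\end{definition}

Every tour extends to a perfect matching of $H$ of the same weight, so the value is at least $\OPT$. An edge that is not meant to be split forms a group by itself, with a single edge as its gadget. The graph $G'$ of \cite{Pal} has exactly this form, and its only other groups are the $2$-cycles that it forbids.

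A perfect matching of $H$ contains exactly $2n$ halves. Thus, under the costs $2-w$, its cost is $2n$ minus its weight. This converts our statements about Max (0,1)-ATSP into those about Min (1,2)-ATSP, and Corollary \ref{cor} follows directly from Theorem \ref{main}.

Some restriction on the groups is unavoidable.

\begin{observation}\label{count}
For any $q\le p$, a group of $p$ edges has a gadget that allows precisely the sets of at most $2q$ halves of even size.
\end{observation}

Indeed, let the halves end in distinct vertices of a clique of size $2p$, and add $2p-2q$ independent vertices joined to the whole clique. If the group consists of all 1-edges and $q=\OPT$, the value becomes $\OPT$. In particular, every instance with $o(n^2)$ 1-edges has an exact $o(1)$-local relaxation, so an example for Theorem \ref{main} has to be dense.

We will close collections of paths into tours as follows.

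\begin{fact}\label{close}
Let $m\ge1$ and $r\ge 2m$. Let $(x_1,y_1),\dots,(x_r,y_r)$ be pairs of vertices such that the sets $\{x_i,y_i\}$ are disjoint; $x_i=y_i$ is allowed. Suppose that some edges are forbidden, and each of these vertices is incident with fewer than $m$ of them. Then the pairs can be ordered cyclically so that the edge $(y_i,x_j)$ is not forbidden whenever pair $j$ follows pair $i$.
\end{fact}
\begin{proof}
Draw an edge from $i$ to $j\ne i$ if $(y_i,x_j)$ is not forbidden. All indegrees and outdegrees of this directed graph on $r$ vertices are at least $r-m\ge r/2$. By the theorem of Ghouila-Houri \cite{GH}, such a graph has a Hamiltonian cycle.
\end{proof}

\section{Triangles that survive every gadget}

Let $n=3t$ with $t$ divisible by six. The vertices of $G$ are $a_i,b_i,c_i$ for $1\le i\le t$. Its 1-edges are
\begin{itemize}
\item the \df{triangle edges} $(a_i,b_i)$, $(b_i,c_i)$, $(c_i,a_i)$ for every $i$;
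\item the \df{cross edges} $(a_i,c_j)$ and $(c_i,b_j)$ for all $i\ne j$.
\end{itemize}
Note that cross edges alone form no directed cycle.

\begin{fact}\label{opt}
$\OPT=8n/9$ and $2w(M_{max})=n$.
\end{fact}
\begin{proof}
Suppose that a tour uses $x_{ab},x_{bc},x_{ca}$ triangle edges and $x_{ac},x_{cb}$ cross edges of the respective kinds. It leaves and enters every vertex once and contains no triangle, so
\[
x_{ab}+x_{ac}\le t,\qquad x_{ab}+x_{cb}\le t,\qquad x_{ab}+x_{bc}+x_{ca}\le 2t,
\]
\[
x_{bc}+x_{ac}\le t,\qquad x_{ca}+x_{cb}\le t.
\]
Add the first three inequalities with coefficient $1/3$ and the last two with coefficient $2/3$. This bounds the weight of the tour by $8t/3=8n/9$. The bound is attained, since any three triangles $i,j,l$ are covered by the path $(a_i,b_i,c_i,b_j,c_j,a_j,c_l,a_l,b_l)$ of weight eight. Finally, any two triangles $i,j$ are covered by the disjoint 1-edges $(a_i,b_i),(c_i,b_j),(c_j,a_j)$.
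\end{proof}

The five inequalities also hold for the subtour LP, whose value is therefore $8n/9$.

Now fix an $\varepsilon$-local half-edge relaxation $H$ and put $m=\lfloor\sqrt\varepsilon\,n\rfloor+1$. We will find a perfect matching of weight at least $n-22m$. We may assume that $n>22m$, and then $\varepsilon n<m$.

A group is \df{tied} if it contains a triangle edge or has more than $\varepsilon n$ edges. Otherwise it is \df{free}. We use the same words for its edges and its gadget. There are at most $n\cdot\varepsilon n+\varepsilon n^2<2m^2$ tied edges. A vertex is \df{bad} if it is incident with at least $m$ tied edges. Hence there are fewer than $4m$ bad vertices.

\begin{lemma}\label{free}
Let $F$ be a set of edges in which all indegrees and outdegrees are at most one and every cycle has at least $m$ edges. Then every free gadget accepts $F$.
\end{lemma}
\begin{proof}
A free group has fewer than $m$ edges, so its intersection $F'$ with $F$ contains no cycle. Thus $F'$ divides the vertices into more than $n-m\ge2m$ paths, some of them single vertices. Apply Fact \ref{close} to the ends of these paths, forbidding the edges of the group. We get a tour that meets the group exactly in $F'$, and the gadget accepts this tour.
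\end{proof}

We set aside all triangles with a bad vertex, together with $2m$ other triangles. We cover their vertices by $2m$ vertex-disjoint directed paths of $G$ whose endpoints are not bad. For this, turn each of the $2m$ other triangles into a path, and insert the remaining vertices into the interior of one of them. These paths are called \df{spare}, and they may use edges of weight zero. The triangles that were not set aside are \df{regular}. Their number $h$ exceeds $t-6m$.

A triangle has three \df{traversals}:
\[
1:\ (a_i,b_i,c_i),\qquad 2:\ (b_i,c_i,a_i),\qquad 3:\ (c_i,a_i,b_i).
\]
Consider the $j$-th traversals of all regular triangles. Let $I_j$ be the set of in-terminals of their first vertices, and $O_j$ the set of out-terminals of their last vertices. Each of these six sets has size $h$. By Fact \ref{close}, the spare paths and the $j$-th traversals can be joined by free edges into a tour $T_j$.

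We build a subgraph $K_0$ of $H$. Take all tied gadgets, and delete the vertices in which the halves of the edges of spare paths end. Then add the terminals of the regular triangles and the halves of their triangle edges. The tied gadgets accept $T_j$, which gives the following.

\begin{observation}
For $j=1,2,3$ the graph $K_0$ has a matching $N_j$ whose set of exposed vertices is exactly $I_j\cup O_j$.
\end{observation}

Let $K$ arise from $K_0$ by adding an edge $u_{out}v_{in}$, called a \df{shortcut}, for every free cross edge $(u,v)$ between regular triangles. The shortcuts form two bipartite graphs, one between $O_1$ and $I_2$ and one between $O_2$ and $I_3$. In each of them, every terminal is adjacent to all but at most $m$ terminals of the other side. It misses at most $m-1$ because of tied edges, and one in its own triangle.

\begin{lemma}\label{tutte}
$K$ has a matching that covers all its gadget vertices and all but at most $4m$ of its terminals.
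\end{lemma}
\begin{proof}
By the Tutte--Berge formula \cite{LP}, the number of vertices exposed by a maximum matching of $K$ equals
\[
d=\mathrm{odd}(K-A)-|A|
\]
for some vertex set $A$, where $\mathrm{odd}$ counts the components of odd size. Let $X_j=I_j\cup O_j$, and let $\kappa_j$ be the number of components of $K-A$ that meet $X_j$. Every odd component that avoids $X_j$ is joined by an edge of $N_j$ to its own vertex of $A\setminus X_j$. Therefore
\begin{equation}\label{def-bound}
d\le \kappa_j-|A\cap X_j|\qquad\text{for } j=1,2,3.
\end{equation}

Suppose that $|O_1\setminus A|\le 2m$. Then $\kappa_1\le h+2m$ and $|A\cap X_1|\ge h-2m$, so $d\le4m$. If $|I_3\setminus A|\le2m$, the same follows from (\ref{def-bound}) with $j=3$.

Otherwise both $O_1\setminus A$ and $I_3\setminus A$ have more than $2m$ elements. Then any two terminals of $I_2\setminus A$ have a common neighbor in $O_1\setminus A$, and any two terminals of $O_2\setminus A$ have a common neighbor in $I_3\setminus A$. Hence $d\le\kappa_2\le2$.

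In all cases $d\le 4m$. A maximum matching obtained from $N_2$ by augmenting paths still covers all gadget vertices.
\end{proof}

To cover the remaining terminals by whole edges, we need equally many of each kind.

\begin{lemma}\label{balance}
$K$ has a matching that covers all its gadget vertices and exposes the same number, at most $4m$, of in-terminals and of out-terminals.
\end{lemma}
\begin{proof}
The \df{excess} of a matching is the number of exposed in-terminals minus the number of exposed out-terminals. Remove the shortcuts from the matching of Lemma \ref{tutte}. This does not change the excess, so we get a matching $N'$ of $K_0$ whose excess is at most $4m$ in absolute value. The excess of $N_2$ is zero.

Both $N'$ and $N_2$ cover all gadget vertices, so every path of their symmetric difference ends in two terminals. Switching $N'$ along such a path changes the excess by $0$ or $\pm2$, and switching along all of them makes it zero. We can thus reach excess zero by switching along at most $2m$ paths. At most $4m$ terminals change from covered to exposed or conversely.

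Now put back each removed shortcut whose ends are both still exposed. Compared with the matching of Lemma \ref{tutte}, every changed terminal accounts for at most one new exposed terminal: itself or the other end of its shortcut. So at most $8m$ terminals are exposed, and the excess is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N$ be the matching of Lemma \ref{balance}. Call a cross edge \df{selected} if its shortcut is in $N$. We arrange the exposed terminals in pairs $x_{in},y_{out}$. Whenever $x_{in}$ and $y_{out}$ are exposed and a path of selected edges, possibly of length zero, leads from $x$ to $y$, we form the pair $(x,y)$. The other exposed terminals are paired arbitrarily. We also add the pair of ends of each spare path.

This gives at least $2m$ disjoint pairs, none of which contains a bad vertex. Fact \ref{close} connects them cyclically by free edges, which we call \df{closing}.

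Let $F$ consist of the selected edges, the closing edges and the edges of the spare paths. All indegrees and outdegrees in $F$ are at most one. Every cycle of $F$ contains a closing edge. Between two consecutive closing edges it follows a spare path or a path of selected edges, so it goes from the first vertex of a pair to the second vertex of the same pair. It therefore contains all closing edges, of which there are at least $2m$. By Lemma \ref{free}, every free gadget accepts $F$.

Take the edges of $N$ other than shortcuts, both halves of every edge of $F$, and the matchings inside the free gadgets that witness the acceptance of $F$. Together they form a perfect matching of $H$. Every terminal covered by $N$ is now covered by a half of a 1-edge. The weight is thus at least
\[
\tfrac12(6h-8m)>n-22m .
\]
Together with Fact \ref{opt}, this proves the theorem.
\end{proof}

\section{Halves of unequal weight}

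Equal halves are essential in Theorem \ref{main}. Give the tail and the head half of $(b_i,c_i)$ the weights $1/6$ and $5/6$, and those of $(c_i,a_i)$ the weights $5/6$ and $1/6$. Use Observation \ref{count} to allow at most four halves in each triangle, and leave all other edges unsplit. Price the out-terminals of $a_i,b_i,c_i$ at $1/3,0,2/3$ and their in-terminals at $0,1/3,2/3$. Every half of a triangle edge outweighs the price of its terminal by $1/6$, and no other edge outweighs the prices of its two terminals. So the value is at most $2t+4t/6=\OPT$.

For Theorem \ref{skew} we therefore need a different instance. Its three-vertex building block is the parity graph used in \cite{KS}. The idea of building consistent local distributions on cuts from locally defined Gaussian vectors comes from Charikar, Makarychev and Makarychev \cite{CMM}. Our task is to turn such distributions into a perfect matching of $H$.

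Let $\Gamma$ be a uniformly random simple $4$-regular graph on the vertex set $\mathbb Z_s$. As $s\to\infty$, it has the following properties with high probability:
\begin{itemize}
\item every cut contains at most $0.8684\cdot 2s$ edges (Coja-Oghlan, Loick, Mezei and Sorkin \cite[Corollary 1.3 and Table 1]{COLMS} give the constant $0.8683$);
\item for any fixed length, $\Gamma$ has $o(s)$ cycles of at most that length \cite{Bol}.
\end{itemize}
We fix such a graph. By Petersen's theorem \cite{LP} its edges split into two $2$-factors $F_0,F_1$. We orient each of their cycles.

The instance has $n=3s$ vertices $i_0,i_*,i_1$, for $i\in\mathbb Z_s$. For $b\in\{0,1\}$ its 1-edges are the \df{inner edges} $(i_b,i_*)$ and $(i_*,i_b)$, and the \df{links} $(i_b,j_b)$ with $(i,j)\in F_b$. Taking all edges $(i_*,i_1)$ and a maximum matching in each cycle of $F_0$ shows that $2w(M_{max})\ge n-o(n)$.

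A vector $\sigma\in\{0,1\}^s$ selects for each $i$ the \df{traversal} $(i_{\sigma_i},i_*,i_{1-\sigma_i})$. A link is \df{active} if it goes from the last vertex of a traversal to the first vertex of another. For the link $(i_b,j_b)$ this means that $\sigma_i=1-b$ and $\sigma_j=b$.

\begin{fact}
$\OPT\le 2.8684\,s<0.9562\,n$.
\end{fact}
\begin{proof}
A tour contains $p_i\le 2$ inner edges at $i_*$, and they do not form a $2$-cycle. Choose $\sigma_i$ so that the traversal of $i$ contains them. A link that is not active leaves the first vertex or enters the last vertex of some traversal. At the traversal of $i$, at most $2-p_i$ links of the tour can do so. Hence the weight of the tour is at most $2s$ plus the number of active links.

Along each cycle of $F_b$, the value of $\sigma$ changes from $1-b$ to $b$ as often as from $b$ to $1-b$. So the number of active links is half the size of the cut defined by $\sigma$.
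\end{proof}

\begin{lemma}\label{tour}
For every $L$ there is a constant $c$ such that the following holds for large $s$ divisible by $L$. We can mark at most $7s/L$ links, and assign to every $\sigma$ a tour $T(\sigma)$ containing all its traversals and all unmarked active links, so that the successor of each vertex in $T(\sigma)$ depends on at most $c$ bits of $\sigma$.
\end{lemma}
\begin{proof}
After an active link entering $j_b$ and the traversal of $j$, the only link that can follow is the one leaving $j_{1-b}$. This rule defines a permutation of the $2s$ links, whose orbits are edge-disjoint closed trails of $\Gamma$. At most $2s/L$ orbits have length at least $L$. Every other orbit contains a cycle shorter than $L$, so there are $o(s)$ of those.

In an orbit of length $p$ mark $\lceil p/L\rceil$ links, so that no $L$ consecutive links are unmarked. Mark also the links entering $j_0$ and $j_1$ for every $j$ divisible by $L$. In total at most $6s/L+o(s)$ links are marked.

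The traversals and the unmarked active links form paths, each containing at most $L$ traversals. Index each path by its first traversal, and let $T(\sigma)$ visit the paths in the cyclic order of their indices.

The path through $i_*$ is determined by the bits within distance $L+1$ of $i$ in $\Gamma$, and its index $j$ lies within that distance too. Every multiple of $L$ is an index. Hence the first vertex of the next path is determined by the bits of $j+1,\dots,j+L$ and of their neighbors. The number of all these bits, over all possible $j$, is bounded in terms of $L$.
\end{proof}

\begin{lemma}\label{local}
Fix $\eta\in(0,1)$ and $k\ge2$. There are distributions $\mu_S$ on $\{0,1\}^S$, for all $S\subseteq\mathbb Z_s$ with $|S|\le k$, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$, and all but $o(s)$ links are active with probability
\[
p_\eta=\frac12-\frac1{2\pi}\arccos\frac{1-\eta}{1+\eta}.
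\]
\end{lemma}
\begin{proof}
Put $\lambda=1-\eta$ and choose $\ell$ with $k\lambda^\ell\le\eta$. Delete $o(s)$ edges of $\Gamma$ to get a graph $\Gamma'$ of girth greater than $4k\ell$. Let $C_{ij}=(-\lambda)^{\mathrm{dist}(i,j)}$, with distances measured in $\Gamma'$ and $C_{ij}=0$ between different components.

Divide $S$ into clusters by joining elements at distance at most $\ell$. Each cluster lies in a ball of radius $k\ell$, which is a tree with the same distances as in $\Gamma'$. On a tree $C$ is positive semidefinite. Indeed, it is the covariance matrix of uniform random signs that flip across each edge independently with probability $(1+\lambda)/2$. Entries between different clusters are at most $\lambda^\ell$ in absolute value. So the restriction of $C+\eta I$ to $S$ is positive semidefinite.

Take a centered Gaussian vector with this covariance, and let $\sigma_i=1$ when its $i$-th coordinate is positive. The resulting distributions are consistent. On an edge of $\Gamma'$ the correlation is $-(1-\eta)/(1+\eta)$, which gives the stated probability.
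\end{proof}

\begin{proof}[Proof of Theorem \ref{skew}]
Choose a small $\eta>0$ and a large even $L$, and take $c$ from Lemma \ref{tour}. Put $d=cg$ and $k=\lceil d2^d/\eta\rceil+2$, and let $s$ be a large multiple of $L$. For a function $f$ of at most $k$ bits of $\sigma$, write $\tilde{\mathbb E}f$ for its mean under the distributions of Lemma \ref{local}, and $\mathbb Ef$ for its mean under the uniform distribution.

Consider any skewed relaxation $H$ with groups of at most $g$ edges. For each gadget and each accepted subset of its group, fix one matching that witnesses the acceptance. Then $T(\sigma)$ determines a perfect matching of $H$. Let $f_e(\sigma)\in\{0,1\}$ indicate whether it contains the edge $e$ of $H$. Each $f_e$ depends on at most $d$ bits. Call $e$ \df{live} if $f_e$ is not identically zero; in that case $\mathbb Ef_e\ge2^{-d}$. Define
\[
z_e=(1-\eta)\,\tilde{\mathbb E}f_e+\eta\,\mathbb Ef_e\ \ge 0 .
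\]
By Edmonds' theorem \cite{Edm}, $z$ is a convex combination of perfect matchings provided that $z(\delta(U))\ge1$ for every vertex set $U$ of odd size, with equality when $|U|=1$. Here $\delta(U)$ is the set of edges of $H$ with exactly one end in $U$. For every $\sigma$, the vector $(f_e(\sigma))_e$ satisfies these conditions.

If $\delta(U)$ contains at most $2^d/\eta$ live edges, then its condition involves at most $k$ bits. It is therefore preserved by both $\tilde{\mathbb E}$ and $\mathbb E$, and it holds for $z$. This case includes $|U|=1$, since then $\sum_{e\in\delta(U)}\mathbb Ef_e=1$ leaves room for at most $2^d$ live edges. If $\delta(U)$ contains more than $2^d/\eta$ live edges, then
\[
z(\delta(U))\ge\eta\cdot(2^d/\eta)\cdot2^{-d}=1.
\]

So the value of $H$ is at least the weight of $z$. The two halves of an edge of $G$ have the same coordinate in $z$, so this weight does not depend on how the edge weights are divided. By Lemmas \ref{tour} and \ref{local} it is at least
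\[
(1-\eta)\Bigl(2s+p_\eta\bigl(2s-7s/L-o(s)\bigr)\Bigr).
\]
Since $p_\eta\to1/2$ as $\eta\to0$, this exceeds $0.9998\,n$ for suitable $\eta$, $L$ and $s$. Finally, $0.9562/0.9998<22/23$ and $(2-0.9562)/(2-0.9998)>24/23$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{B34} M. Bl\"aser. A 3/4-approximation algorithm for maximum ATSP with weights zero and one. APPROX 2004, 61--71.
\bibitem{Bol} B. Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. {\em European J. Combin.} 1, 1980.
\bibitem{CMM} M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali--Adams relaxations. STOC 2009.
\bibitem{COLMS} A. Coja-Oghlan, P. Loick, B. F. Mezei, G. B. Sorkin. The Ising antiferromagnet and max cut on random regular graphs. arXiv:2009.10483.
\bibitem{DMPR} S. Dudycz, J. Marcinkowski, K. Paluch, B. Rybicki. A 4/5-approximation algorithm for the maximum traveling salesman problem. arXiv:1512.09236.
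\bibitem{Edm} J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. {\em J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem{GH} A. Ghouila-Houri. Une condition suffisante d'existence d'un circuit hamiltonien. {\em C. R. Acad. Sci. Paris} 251, 1960.
\bibitem{KS} M. Karpinski, R. Schmied. On approximation lower bounds for TSP with bounded metrics. arXiv:1201.5821.
\bibitem{LP} L. Lov\'asz, M. D. Plummer. {\em Matching Theory}. North-Holland, 1986.
\bibitem{MM} M. Mnich, T. M\"omke. Improved integrality gap upper bounds for TSP with distances one and two. arXiv:1312.2502.
\bibitem{Pal} K. Paluch. Maximum ATSP with weights zero and one via half-edges. arXiv:1408.1431.
\bibitem{Pal20} K. Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800.
\bibitem{PEZ} K. Paluch, K. Elbassioni, A. van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. STACS 2012.
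\bibitem{Rot} T. Rothvoss. The matching polytope has exponential extension complexity. arXiv:1311.2369.
\bibitem{Vish} S. Vishwanathan. An approximation algorithm for the asymmetric travelling salesman problem with distances one and two. {\em Inform. Process. Lett.} 44, 1992.
\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
\end{thebibliography}

\end{document}
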